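\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Crt}{\mathrm{Crt}_N}
\newcommand{\Jac}{\mathrm{Jac}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

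\begin{document}

\title[Lower bounds on the complexity of spiked random polynomials]{Optimal lower bounds on the complexity of spiked random polynomials and the waist of odd maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60G15, 60B20, 53C23}
\keywords{Landscape complexity, spherical spin glasses, Kac--Rice formula, topological trivialization, waist inequality}

\begin{abstract}
We study how many critical points of a Gaussian homogeneous polynomial of degree $p\ge3$ on $\Sph^{N-1}$ can be removed by a deterministic perturbation that depends on $r$ orthonormal coordinates. The perturbation is a sum of powers of these coordinates, of degrees at least two, or a smooth even function of them. For every $r<N$ and every signal strength, the mean number of critical points is at least $(1-r/N)\,p^{-1/2}(p-1)^{(N-r)/2}$, and this exponential rate is optimal. The same rate is a lower bound with high probability when $r\le\alpha_pN$, where $\alpha_p>0$ and $\alpha_p\to1$ as $p\to\infty$. This holds for sums of powers of degrees at most $N$ with arbitrary coefficients, and for even functions of $C^3$ norm at most $\exp(e^{o(N)})$. The proofs combine the Kac--Rice formula with a version of Gromov's waist theorem for measures. Two examples show the limits of these bounds. Above an explicit ratio $r/N$, orthonormal cubic spikes of suitable strengths leave a number of critical points that is bounded in probability. Moreover, $o(N)$ strong cubic spikes with vanishing pairwise overlaps can leave exactly two.
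\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the total number of critical points of a spiked random polynomial on the unit sphere $\Sph^{N-1}$. Without a signal, this number is exponentially large in $N$. A single strong linear term reduces it to two. We ask how much of the complexity can be removed by spikes of higher degree, when their number and their strengths may depend on $N$ in an arbitrary way. On the exponential scale and in expectation, each orthonormal spike removes at most a factor $\sqrt{p-1}$, which is the effect of deleting one coordinate.

\subsection{Model and main results}

Fix $p\ge3$, let $1\le r<N$, and let $u_1,\dots,u_r\in\Sph^{N-1}$ be orthonormal. We consider
\begin{equation}\label{eq:model}
f_N(\sigma)=g\big(\ip{u_1}{\sigma},\dots,\ip{u_r}{\sigma}\big)+H_{N,p}(\sigma),
\qquad H_{N,p}(\sigma)=\frac1{\sqrt{2N}}\ip{\cG}{\sigma^{\otimes p}},
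\end{equation}
where $\cG\in(\R^N)^{\otimes p}$ has independent standard Gaussian entries and $g\colon\R^r\to\R$ is smooth and deterministic. The main example is the \emph{power sum}
\begin{equation}\label{eq:power}
g(m)=\sum_{i=1}^r\lambda_im_i^{k_i},\qquad \lambda_i\in\R,\quad k_i\in\{2,3,\dots\}.
\end{equation}
Let $\Crt$ be the number of critical points of $f_N$ on $\Sph^{N-1}$. Piccolo~\cite{P} computed the annealed complexity of this model when $r$, $k_i\ge3$ and $\lambda_i>0$ are fixed. At zero correlation with the spikes, the formula of~\cite{P} equals $\frac12\log(p-1)$, whatever the strengths. We determine what remains of this lower bound when the parameters are no longer fixed.

For every power sum and every even $g$, we prove that
\begin{equation}\label{eq:intro}
\E[\Crt]\ge\frac{N-r}{N\sqrt p}\,(p-1)^{(N-r)/2}.
\end{equation}
The exponential rate is optimal for every $r$. We then prove that
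\begin{equation}\label{eq:intro2}
\Crt\ge(p-1)^{(N-r)/2}e^{-o(N)}\quad\text{with probability tending to one}
\end{equation}
when $r\le\alpha_pN$, for a constant $\alpha_p>0$. Here $g$ is a power sum with $k_i\le N$ and arbitrary strengths, or an even function of $C^3$ norm at most $\exp(e^{o(N)})$.

A restriction on the rank is necessary in~\eqref{eq:intro2}. If the ratio $r/N$ stays above a constant larger than
\[
\alpha_p^*\coloneqq\frac{\log(p-1)}{\log(4(p-1))},
\]
then orthonormal cubic spikes of suitable strengths make $\Crt$ bounded in probability, although~\eqref{eq:intro} still holds. For $p=3$ this ratio is $1/3$. Orthogonality cannot be relaxed to asymptotic orthogonality either: $O(N/\log N)$ cubic spikes with pairwise overlaps $r^{-1/2}$ can give $\E[\Crt]\to2$.

\subsection{Motivation}

The phase transition found in~\cite{P} creates regions of zero complexity near the spikes, and leaves the complexity at zero correlation unchanged. It is natural to ask whether this persistence comes only from the order of limits, since the strengths and the rank are fixed before $N$ grows. Strengths that grow with $N$ are the relevant ones for local algorithms in tensor estimation, and they are predicted to destabilize the uninformative local optima~\cite{Ros}. In such regimes the deformation of the Hessian is unbounded, and its rank may be proportional to $N$, so finite-rank asymptotics do not apply. Our bounds show that, below a linear rank, no choice of strengths turns the transition of~\cite{P} into a trivialization of the whole landscape. They count critical points of all indices, and make no assertion about local maxima.

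\subsection{Related work}

The annealed complexity of the spherical $p$-spin model was computed by Auffinger, Ben Arous and \v{C}ern\'y~\cite{ABC}. Lower bounds by the second moment method, in the absence of a signal, are due to Subag~\cite{S}, Auffinger and Gold~\cite{AG}, and Subag and Zeitouni~\cite{SZ}. The last of these works covers the total count for $p\ge32$. Trivialization by a linear field is studied in~\cite{F,BCNS,HS}. For one spike of fixed strength, annealed results appear in~\cite{BMMN,ABL}, and a replica computation of the quenched complexity appears in~\cite{RBBC}. The closest work to ours is~\cite{P}, which treats any fixed number of spikes.

Perturbations of full rank are considered in~\cite{GLRSZ}, for weak on-site potentials, and in~\cite{CLS}, which gives an annealed variational formula for a fixed confining potential on $\R^N$. For Kostlan--Shub--Smale systems, Armentano and Wschebor~\cite{ArW} showed that a deterministic term can lower the mean number of roots by an exponential factor. We know of no earlier exponential lower bound for~\eqref{eq:model}, annealed or quenched, that is uniform in the strengths and allows the rank to grow.

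Our geometric tool comes from Gromov's waist theorem~\cite{Gr}; see also Klartag~\cite{K}. Akopyan, Hubard and Karasev~\cite{AHK} showed that the zero set of an odd map has at least the Gaussian volume of a linear subspace of the same dimension. Akopyan and Karasev~\cite[Section~4]{AK} adapted Gromov's convex partitions to odd maps. We use their partition argument to construct a probability measure on the zero set that is suited to second moment estimates.

\subsection{Outline of proofs}

We do not evaluate the Kac--Rice integral. We bound its integrand from below by a geometric quantity. A Fourier identity for the expected characteristic polynomial of a deformed GOE matrix bounds the determinant term by a multiple of $\det(t^2I+M^2)^{1/2}$, where $M$ is the Hessian of $g$ and $t$ is a free parameter. For a suitable choice of $t$, this is comparable to the volume element of a rescaled graph of the gradient of $g$ in $\R^{2r}$, and the remaining factors form the standard Gaussian weight. If $g$ is even, this graph is the zero set of an odd map, and the waist inequality gives~\eqref{eq:intro}. Odd powers are reduced to this case by changing signs of coordinates.

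The graph may be very irregular, so we do not estimate the second moment of $\Crt$ itself. We show that the zero set of an odd map carries a probability measure that is sub-Gaussian and is $r$-dimensional at all small scales. We weight the critical points by this measure and divide by the Hessian determinant. The second moment of the weighted count is then controlled by an explicit Gaussian likelihood ratio. The examples are obtained by letting the strengths tend to infinity at fixed $N$.

\subsection{Overview}

Section~\ref{sec:results} contains the precise statements. Section~\ref{sec:background} collects the Kac--Rice formula, two determinant estimates and the waist inequality. The lower bounds are proved in Section~\ref{sec:proofs} and the examples are constructed in Section~\ref{sec:examples}. Appendix~\ref{app} gives the partition argument.

\section{Main results}\label{sec:results}

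The following class of perturbations contains both families mentioned above.

\begin{defn}
A smooth function $g\colon\R^r\to\R$ is \emph{balanced} if there is an odd $C^1$ map $F\colon\R^r\to\R^r$ such that $|F_i|=|\partial_ig|$ for $1\le i\le r$.
\end{defn}

An even function is balanced, with $F_i=\partial_ig$. A power sum~\eqref{eq:power} is balanced, with $F_i(m)=\lambda_ik_im_i|m_i|^{k_i-2}$. A nonzero linear function is not balanced.

\subsection{Annealed lower bound}

Our first result is not asymptotic, and it places no condition on the size of $g$.

\begin{thm}\label{thm:annealed}
Let $p\ge3$ and $1\le r<N$, and let $g$ be balanced. Then
\[
\E[\Crt]\ge\frac{N-r}{N\sqrt p}\,(p-1)^{(N-r)/2}.
\]
\end{thm}

\subsection{Quenched lower bound}

We now let $r=r_N$ and $g=g_N$ depend on $N$, and assume one of the following.
\begin{enumerate}
\item[(A)] Each $g_N$ is a power sum with $2\le k_i\le N$ and arbitrary real $\lambda_i$.
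\item[(B)] Each $g_N$ is balanced, and its $C^3$ norm on the unit ball is at most $\exp(e^{o(N)})$.
\end{enumerate}

\begin{thm}\label{thm:quenched}
For every $p\ge3$ there is $\alpha_p\in(0,\alpha_p^*)$ with the following property. If $1\le r\le\alpha_pN$ and \textup{(A)} or \textup{(B)} holds, then
\[
\lim_{N\to\infty}\Pp\Big(\Crt\ge(p-1)^{(N-r)/2}e^{-N^{4/5}}\Big)=1.
\]
One can take $1-\alpha_p=O(\log\log p/\log p)$ as $p\to\infty$.
\end{thm}

\subsection{Optimality of the bounds}

Let $\cE_d$ be the mean number of critical points of $H_{d,p}$ on $\Sph^{d-1}$, with $\cE_1=2$. By~\cite{ABC},
\begin{equation}\label{eq:ABC}
\cE_d=(p-1)^{d/2}e^{o(d)}\qquad\text{as }d\to\infty.
\end{equation}

\begin{thm}\label{thm:examples}
Let $p\ge3$.
\begin{enumerate}
\item Fix $1\le r<N$ and let $\lambda\to\infty$. If $g(m)=\lambda\sum_i i\,m_i^2$, then $\E[\Crt]\to\cE_{N-r}+2r$. If $g(m)=\lambda\sum_im_i^3$, then $\E[\Crt]\to\cE_{N-r}+2(2^r-1)$.
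\item Let $\alpha\in(\alpha_p^*,1)$ and $\alpha N\le r<N$. There are deterministic $\lambda_i=\lambda_i(N)>0$ such that, for $g(m)=\sum_i\lambda_im_i^3$ and every $t\ge2$,
\[
\limsup_{N\to\infty}\Pp(\Crt>t)\le16/t.
\]
\item Let $r=\lceil3N\log(p-1)/\log N\rceil$, and replace the orthonormal vectors in~\eqref{eq:model} by unit vectors with $\ip{u_i}{u_j}=r^{-1/2}$ for $i\ne j$. There are deterministic $\lambda_N>0$ such that, for $g(m)=\lambda_N\sum_im_i^3$, we have $\E[\Crt]\to2$ and $\Pp(\Crt=2)\to1$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:annealed} and part (1) identify the least possible annealed complexity. If $r/N\to\alpha\in[0,1]$, then
\[
\lim_{N\to\infty}\ \inf_{g\text{ balanced}}\frac1N\log\E[\Crt]=\frac{1-\alpha}2\log(p-1).
\]
The inequality $r\le\alpha_p^*N$ is equivalent to $2^r\le(p-1)^{(N-r)/2}$. In this range the rate is therefore attained by cubic spikes, which belong to the model of~\cite{P}. By Markov's inequality, these spikes also show that the rate in Theorem~\ref{thm:quenched} is optimal.

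\begin{rmk}
Part (2) shows that $\alpha_p$ cannot exceed $\alpha_p^*$. Since $1-\alpha_p^*\sim\log4/\log p$, our bound on $1-\alpha_p$ is within a factor $O(\log\log p)$ of the best possible one. We do not determine the largest admissible $\alpha_p$, and for small $p$ the proof gives a small constant. The strengths in Theorem~\ref{thm:examples} come from a limiting argument and are not quantified.
\end{rmk}

\section{Background}\label{sec:background}

From now on we write
\[
\theta=p-1,\qquad n=N-1,\qquad d=N-r.
\]
We multiply $f_N$ by $\sqrt{2N/p}$ and absorb this factor into $g$, which affects none of the hypotheses. Thus we study $f=g+H$, where $H(x)=p^{-1/2}\ip{\cG}{x^{\otimes p}}$. Riemannian derivatives are denoted by $\nabla$ and Euclidean ones by $\hat\nabla$. The letter $W$ denotes an $n\times n$ GOE matrix with $\E W_{ij}^2=1+\delta_{ij}$, and $\phi$ is the standard Gaussian density on $\R$. The constants $C,C_0,C_1$ are absolute.

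\subsection{Kac--Rice formula}

By rotational invariance, let $u_i$ be the $i$th basis vector, and identify $\R^r$ with the span of the $u_i$. Write $\sigma=(m,\sqrt q\,\omega)$, where $m\in\R^r$, $q=1-|m|^2>0$ and $\omega\in\Sph^{d-1}$. The surface measure is $\mathrm d\sigma=q^{(d-2)/2}\dd m\dd\omega$. Set
\[
y=\hat\nabla g(m),\qquad M=\hat\nabla^2g(m),\qquad s=\ip my,\qquad v=y-s\sigma,\qquad Q=I_r-mm^\top.
\]
The vector $v$ is the Riemannian gradient of $g$, and its first $r$ coordinates are $Qy$. Quantities attached to a second point $\sigma'$ carry a prime, and $R=\ip\sigma{\sigma'}$.

Let $G_\sigma=\hat\nabla H(\sigma)$. Differentiating the covariance $\ip x{x'}^p/p$ gives
\begin{equation}\label{eq:cov}
\Sigma\coloneqq\E[G_\sigma G_\sigma^\top]=I+\theta\sigma\sigma^\top,\qquad
\Sigma_\times\coloneqq\E[G_\sigma G_{\sigma'}^\top]=R^\theta I+\theta R^{\theta-1}\sigma'\sigma^\top.
\end{equation}
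Moreover, the compression of $\hat\nabla^2H(\sigma)$ to $\sigma^\perp$ is distributed as $\sqrt\theta\,W$ and is independent of $G_\sigma$.

The point $\sigma$ is critical exactly when $G_\sigma=Y\coloneqq\mu\sigma-y$ for some $\mu\in\R$. We then call $(\sigma,\mu)$ a \emph{critical pair}. Given $G_\sigma=Y$, and in a suitable orthonormal basis of $\sigma^\perp$,
\begin{equation}\label{eq:hess}
\nabla^2f(\sigma)\stackrel{\mathrm{law}}=\sqrt\theta\,W+B-\mu I,\qquad B=Q^{1/2}MQ^{1/2}\oplus0_{d-1}.
\end{equation}
Indeed, $Q$ is the Gram matrix of the projections of the $u_i$ onto $\sigma^\perp$. Let $\cD(\sigma,\mu)$ be the expected absolute determinant of~\eqref{eq:hess}. The density of $G_\sigma$ at $Y$ is
\begin{equation}\label{eq:rho}
\rho(\sigma,\mu)=\frac{1}{(2\pi)^{N/2}\sqrt p}\exp\Big\{-\frac{|y|^2-s^2}2-\frac{(\mu-s)^2}{2p}\Big\}
\ge\frac{1}{(2\pi)^{N/2}\sqrt p}\exp\Big\{-\frac{|y|^2}2-\frac{\mu^2}{2\theta}\Big\},
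\end{equation}
where we used the Cauchy--Schwarz inequality $(\mu-s)^2\le p(\mu^2/\theta+s^2)$.

If $\sigma'\ne\pm\sigma$, the vector $(G_\sigma,G_{\sigma'})$ is nondegenerate. Indeed, since $\theta\ge2$, the polynomial identity $\ip wx\ip\sigma x^\theta+\ip{w'}x\ip{\sigma'}x^\theta=0$ forces $w=w'=0$. We denote its density at $(Y,Y')$ by $\rho_2$.

\begin{lem}[Kac--Rice formula]\label{lem:KR}
For every measurable function $\Psi(\sigma,\mu,\cG)\ge0$,
\[
\E\sum_{(\sigma,\mu)}\Psi=\iint\rho\;\E\big[\Psi\,|\det\nabla^2f(\sigma)|\ \big|\ G_\sigma=Y\big]\dd\mu\dd\sigma,
\]
where the sum runs over nondegenerate critical pairs. The same formula holds for sums over two such pairs with $\sigma'\ne\pm\sigma$, with density $\rho_2$, both determinants, and conditioning on $(G_\sigma,G_{\sigma'})=(Y,Y')$.
\end{lem}

This is the Kac--Rice formula~\cite[Chapter~6]{AzW} for the map $(\sigma,\mu)\mapsto G_\sigma-Y$, whose Jacobian at a zero is $|\det\nabla^2f(\sigma)|$. Since $\cG$ is finite-dimensional, it is the coarea formula on the manifold of solutions $(\sigma,\mu,\cG)$, so measurable weights are allowed. By Sard's theorem, all critical points are almost surely nondegenerate.

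\subsection{Determinants of deformed GOE matrices}

We need two estimates that are uniform in the deformation.

\begin{lem}\label{lem:det}
Let $A$ be a real symmetric $n\times n$ matrix of rank at most $r$. There is a probability density $\varkappa_A$ on $\R$, depending continuously on $A$, such that for all $x,t\in\R$,
\begin{align}
\phi(x)\,\E|\det(W+A+xI)|&\ge\varkappa_A(x)\,e^{-t^2/2}|\det(A+\ii tI)|,\label{eq:det1}\\
\varkappa_A(x)&\le2^{r/2}\sqrt n\,e^{-x^2/4}.\label{eq:det2}
\end{align}
\end{lem}

\begin{proof}
Let $\chi(z)=\det(A+zI)$ and $P(x)=\E\det(W+A+xI)$. We may assume that $A$ is diagonal. Only perfect matchings contribute to the mean of a principal $j\times j$ minor of $W$, so this mean equals $\int(\ii\zeta)^j\phi(\zeta)\dd\zeta$. Expanding in principal minors gives the classical identity $P(x)=\int\chi(x+\ii\zeta)\phi(\zeta)\dd\zeta$. Shifting the contour, we obtain for every real $u$
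\begin{equation}\label{eq:contour}
P(x)=\frac1{\sqrt{2\pi}}\int_\R\chi(u+\ii\zeta)\,e^{(u+\ii\zeta-x)^2/2}\dd\zeta.
\end{equation}
For $u=0$, Fourier inversion gives $e^{-t^2/2}\chi(\ii t)=\int\phi(x)P(x)e^{\ii tx}\dd x$. Therefore
\begin{equation}\label{eq:D}
e^{-t^2/2}|\chi(\ii t)|\le D\coloneqq\int\phi|P|,
\end{equation}
and~\eqref{eq:det1} holds with $\varkappa_A=\phi|P|/D$.

Next take $u=x/2$ in~\eqref{eq:contour} and put $z=x/2+\ii\zeta$. For real $b$ we have $|z+b|\le\sqrt2\,|\ii|z|+b|$, and the factor $\sqrt2$ is not needed when $b=0$. Hence
\[
\phi(x)|P(x)|\le\frac{e^{-x^2/4}}{2\pi}\int|\chi(z)|e^{-|z|^2/2}\dd\zeta
\le\frac{2^{r/2}e^{-x^2/4}}{2\pi}\int|\chi(\ii|z|)|e^{-|z|^2/2}\dd\zeta.
\]
The last integrand is at most $D$. Since $t^{-n}|\chi(\ii t)|$ is nonincreasing for $t>0$, inequality~\eqref{eq:D} at $\sqrt n$ also gives
\[
e^{-t^2/2}|\chi(\ii t)|\le D\,(t/\sqrt n)^ne^{-(t^2-n)/2}\le De^{-(t-\sqrt n)^2/2},\qquad t\ge\sqrt n.
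\]
As $|z|\ge|\zeta|$, the integral is at most $D(2\sqrt n+\sqrt{2\pi})$, which proves~\eqref{eq:det2}.
\end{proof}

The second estimate uses the Wegner bound of~\cite[Theorem~1]{APSSS}. In our normalization, it states that for every real symmetric $A$ and every interval $\mathcal I$,
\begin{equation}\label{eq:wegner}
\E\,\#\{\text{eigenvalues of }W+A\text{ in }\mathcal I\}\le C\sqrt n\,|\mathcal I|.
\end{equation}
We combine it with a regularization of the logarithm, as is done in~\cite{BBM,CLS}.

\begin{lem}\label{lem:conc}
For every real symmetric $A$ and every $u>0$,
\[
\Pp\big(|\det(W+A)|<e^{-u}\,\E|\det(W+A)|\big)\le Cn^{2/3}/u.
\]
\end{lem}

\begin{proof}
For $\eta\ge0$ let $L_\eta=\frac12\log\det((W+A)^2+\eta^2I)$. For $\eta>0$, this function of $W$ is $\sqrt n/(2\eta)$-Lipschitz in the Frobenius norm. Gaussian concentration gives
\[
\log\E e^{L_0}\le\log\E e^{L_\eta}\le\E L_\eta+Cn/\eta^2,\qquad\E|L_\eta-\E L_\eta|\le C\sqrt n/\eta.
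\]
Also $L_\eta\ge L_0$, and~\eqref{eq:wegner} gives $\E[L_\eta-L_0]\le C\sqrt n\int\log(1+\eta^2/x^2)\dd x\le C\sqrt n\,\eta$. With $\eta=n^{1/6}$, we get $\E(\log\E e^{L_0}-L_0)_+\le Cn^{2/3}$. Markov's inequality concludes the proof.
\end{proof}

\subsection{Measures on the zero set of an odd map}

The following form of the waist inequality is the geometric input to both lower bounds. Equality holds in it when $\nu$ is the standard Gaussian measure on an $r$-dimensional subspace containing $w$.

\begin{prop}\label{prop:waist}
Let $\Phi\colon\R^{2r}\to\R^r$ be continuous and odd. There is a probability measure $\nu$ on $\Phi^{-1}(0)$ such that, for all $\tau\ge1$ and $w\in\R^{2r}$,
\begin{equation}\label{eq:waist}
\int\exp\Big\{\frac{|z|^2}2-\frac\tau2|z-w|^2\Big\}\,\nu(\mathrm dz)\le\tau^{-r/2}.
\end{equation}
\end{prop}

\begin{proof}
Let $\xi$ be a bounded centered random vector in $\R^r$ with density $e^{-|x|^2/2-\varphi(x)}$, where $\varphi\colon\R^r\to(-\infty,\infty]$ is convex. We first show that
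\begin{equation}\label{eq:cell}
\E\,e^{\ip\ell\xi-(\tau-1)|\xi|^2/2}\ge\tau^{-r/2}\qquad\text{for all }\ell\in\R^r.
\end{equation}
Put $\kappa=\tau^{-1/2}\le1$. After the substitution $x\mapsto\kappa x$, Jensen's inequality bounds the left side from below by
\[
\kappa^r\,\E\,e^{\kappa\ip\ell\xi+\varphi(\xi)-\varphi(\kappa\xi)}\ge\kappa^re^{\E[\varphi(\xi)-\varphi(\kappa\xi)]}.
\]
By convexity, the exponent is at least $(1-\kappa)(\E\varphi(\xi)-\varphi(0))\ge0$. This proves~\eqref{eq:cell}.

Let $\gamma_L$ be the standard Gaussian measure on $\R^{2r}$ conditioned on the centered ball of radius $L$. Lemma~\ref{lem:partition} partitions this ball into convex bodies $K$ whose $\gamma_L$-barycenters $z_K$ lie in $\Phi^{-1}(0)$. Each $K$ lies within distance $L^{-2}$ of an affine $r$-plane through $z_K$. Set $\nu_L=\sum_K\gamma_L(K)\delta_{z_K}$.

Fix $\tau$ and $w$, and let $\psi$ be the integrand in~\eqref{eq:waist}. Then
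\[
\psi(z_K+x)=\psi(z_K)\,e^{\ip\ell x-(\tau-1)|x|^2/2},\qquad\ell=\tau w-(\tau-1)z_K.
\]
Let $z_K+x$ have law $\gamma_L(\cdot\mid K)$, and let $\xi$ be the orthogonal projection of $x$ onto the direction of the $r$-plane. Since $|\ell|=O(L)$, replacing $x$ by $\xi$ changes the exponent by $O(1/L)$, uniformly in $K$. The vector $\xi$ is centered. By Pr\'ekopa's theorem on marginals of log-concave functions, its density has the form required in~\eqref{eq:cell}. Summing over $K$ gives, as $L\to\infty$,
\[
\int\psi\dd\nu_L\le(1+o(1))\,\tau^{r/2}\int\psi\dd\gamma_L=(1+o(1))\,\tau^{r/2}\tau^{-r}.
\]
The measures $\nu_L$ are tight, because their second moments are at most $2r$. Any subsequential weak limit is supported on $\Phi^{-1}(0)$ and satisfies~\eqref{eq:waist} for all $\tau$ and $w$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminary remarks}

Let $g$ be balanced. For $|m|<1$, set
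\[
t=\sqrt{d/q},\qquad a=tm,\qquad\Jac=\det(t^2Q^{-2}+M^2)^{1/2}.
\]
The map $m\mapsto a$ is an odd diffeomorphism from the open unit ball onto $\R^r$, with derivative $tQ^{-1}$. Moreover, $t^2=d+|a|^2$ and $q=d/(d+|a|^2)$.

\begin{lem}\label{lem:nu}
There is a probability measure $\nu$ on $\{|m|<1\}$ such that:
\begin{enumerate}
\item $\nu(\mathrm dm)\le(2\pi)^{-r/2}e^{-(|a|^2+|y|^2)/2}\,\Jac\dd m$;
\item $\int e^{\ip wa}\dd\nu\le e^{|w|^2/2}$ for all $w\in\R^r$, and $\int|a|^2\dd\nu\le r$, $\int|y|^2\dd\nu\le r$;
\item $\int e^{-\tau|(a,y)-w|^2/2}\dd\nu\le2^r\tau^{-r/2}$ for all $\tau>0$ and $w\in\R^{2r}$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Proposition~\ref{prop:waist} to $\Phi(a,b)=b-F(m(a))$. Its zero set $\mathcal Z$ is a $C^1$ manifold, which we parametrize by $m\mapsto z=(a,F(m))$. Note that $|z|^2=|a|^2+|y|^2$. Near a point where $y_i\ne0$, we have $F_i=\pm y_i$ with a constant sign. On $\{y_i=0\}$, the gradients of $F_i$ and $y_i$ vanish almost everywhere. Hence $(DF)^\top DF=M^2$ almost everywhere, and the volume element of $\mathcal Z$ is $\Jac\dd m$.

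Let $\psi\ge0$ be continuous with compact support. Multiply~\eqref{eq:waist} by $\tau^{r/2}\psi(w)$ and integrate over $w\in\mathcal Z$. For $z\in\mathcal Z$, the quantity $\tau^{r/2}\int_{\mathcal Z}\psi(w)e^{-\tau|z-w|^2/2}\dd w$ tends to $(2\pi)^{r/2}\psi(z)$ as $\tau\to\infty$. Fatou's lemma gives $(2\pi)^{r/2}\int\psi\,e^{|z|^2/2}\dd\nu\le\int_{\mathcal Z}\psi$, which is (1).

For $\tau=1$, inequality~\eqref{eq:waist} reads $\int e^{\ip wz}\dd\nu\le e^{|w|^2/2}$. Thus every coordinate of $z$ has second moment at most one, and (2) follows. Finally, $y$ is obtained from $F(m)$ by one of $2^r$ sign changes. Summing~\eqref{eq:waist} over them gives (3) for $\tau\ge1$, and (3) is trivial for $\tau<1$.
\end{proof}

We define a probability measure $\Pi$ on pairs $(\sigma,\mu)$ as follows. Draw $m$ from $\nu$. Given $m$, let $\mu=-\sqrt\theta\,x$, where $x$ has density $\varkappa_A$ with $A=B/\sqrt\theta$. Draw $\omega$ uniformly, independently of $(m,\mu)$. We also write $\Pi(\sigma,\mu)$ for the density of this measure with respect to $\mathrm d\sigma\dd\mu$, and $\Pi(\sigma)$ for the density of its first marginal.

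\begin{prop}\label{prop:dom}
The density of $\Pi$ can be chosen so that $\rho\,\cD\ge p^{-1/2}\theta^{d/2}\,q\,\Pi$ at every $(\sigma,\mu)$.
\end{prop}

\begin{proof}
Since $\det Q=q$,
\[
|\det(Q^{1/2}MQ^{1/2}+\ii tI)|^2=q\det(t^2Q^{-1}+MQM)=q\det\big(E^\top(Q\oplus Q)E\big),\qquad E=\begin{pmatrix}tQ^{-1}\\M\end{pmatrix}.
\]
The matrix $Q\oplus Q$ has two eigenvalues equal to $q$, and its other eigenvalues equal one. By interlacing, its compression to the range of $E$ has determinant at least $q^2$. The displayed quantity is therefore at least $q^3\det(E^\top E)=q^3\Jac^2$. As $\theta\ge1$, it follows that
\[
\theta^{n/2}|\det(A+\ii tI)|=|\det(B+\ii\sqrt\theta\,tI)|\ge(\sqrt\theta\,t)^{d-1}q^{3/2}\Jac.
\]
We combine this with~\eqref{eq:rho} and~\eqref{eq:det1}, and obtain
\[
\rho\,\cD\dd\mu\dd\sigma\ge\frac{\theta^{d/2}}{(2\pi)^{n/2}\sqrt p}\,e^{-(t^2+|y|^2)/2}\,t^{d-1}q^{(d+1)/2}\,\Jac\;\varkappa_A(x)\dd x\dd m\dd\omega.
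\]
Here $t^{d-1}q^{(d+1)/2}=d^{(d-1)/2}q$ and $t^2=d+|a|^2$. By Lemma~\ref{lem:nu}(1), the right side is at least $c_d\,p^{-1/2}\theta^{d/2}q\dd\Pi$, where
\[
c_d=\frac{2\pi^{d/2}}{\Gamma(d/2)}\Big(\frac d{2\pi}\Big)^{(d-1)/2}e^{-d/2}.
\]
Stirling's bound $\Gamma(u)\le\sqrt{2\pi}\,u^{u-1/2}e^{-u+1/(12u)}$ gives $c_d\ge\sqrt2\,e^{-1/(6d)}\ge1$.
\end{proof}

\subsection{Proof of the annealed lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:annealed}]
By Lemma~\ref{lem:KR}, Proposition~\ref{prop:dom}, Jensen's inequality and Lemma~\ref{lem:nu}(2),
\[
\E[\Crt]=\iint\rho\,\cD\dd\mu\dd\sigma\ge\frac{\theta^{d/2}}{\sqrt p}\int\frac d{d+|a|^2}\dd\nu\ge\frac{\theta^{d/2}}{\sqrt p}\,\frac d{d+r}.\qedhere
\]
\end{proof}

\subsection{Proof of the quenched lower bound}

Fix $p$ and two numbers $\alpha,R_0\in(0,1)$, to be chosen below. Assume that $r\le\alpha N$, that (A) or (B) holds, and that $N$ is large. Constants implied by $O(\cdot)$ may depend on $p$, $\alpha$ and $R_0$. Put $\beta=\sqrt{8\alpha}$ and $\eta=e^{-N^2}$. Let $\cA$ be the set of $(\sigma,\mu)$ such that
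\begin{equation}\label{eq:A}
|a|^2+|y|^2\le\beta^2N,\qquad|\mu|\le\beta\sqrt{\theta N},\qquad\omega_1\ge1/N,
\end{equation}
and, in case (A), $\max\{|m_i|,|y_i|\}\ge\eta$ for all $i$. On $\cA$ we have $q\ge q_0\coloneqq(1-\alpha)/(1+7\alpha)$.

Let $\Pi_*=\Pi(\cdot\mid\cA)$, which we again identify with its density. We write $\bE$ for the expectation over two independent samples $(\sigma,\mu)$ and $(\sigma',\mu')$ from $\Pi_*$. A critical pair in $\cA$ is called \emph{good} if
\begin{equation}\label{eq:good}
|\det\nabla^2f(\sigma)|\ge e^{-N^{3/4}}\cD(\sigma,\mu),\qquad\|(\nabla^2f(\sigma))^{-1}\|\le N,\qquad|\cG|\le N^p,
\end{equation}
where $|\cG|$ is the Euclidean norm. We apply the second moment method to
\[
X=\sum_{(\sigma,\mu)\text{ good}}\frac{\Pi_*(\sigma,\mu)}{\rho(\sigma,\mu)\,|\det\nabla^2f(\sigma)|}.
\]
For two pairs, we set
\[
S=\sqrt{1-R^2},\qquad\cL=\frac{\rho_2}{\rho\rho'},\qquad V=\Sigma^{-1}Y,\qquad J=V^\top\Sigma_\times V'.
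\]
The proof rests on the following four lemmas.

\begin{lem}[First moment]\label{lem:first}
We have $\Pi(\cA)\ge1/3$ for large $N$, and $\E X\to1$.
\end{lem}

\begin{lem}[Separation]\label{lem:sep}
There is a deterministic $S_0\ge\exp(-e^{o(N)})$ such that, for every good pair $(\sigma,\mu)$, at most $2^r$ good pairs $(\sigma',\mu')$ satisfy $S<S_0$.
\end{lem}

\begin{lem}[Large overlaps]\label{lem:large}
There is an absolute constant $C_0\ge1$ such that, if
\begin{equation}\label{eq:condb}
\kappa_0\coloneqq1+R_0^2+\dots+R_0^{2\theta-2}>p^\alpha\Big(\frac2{\alpha(1-\alpha)}\Big)^{C_0\alpha},
\end{equation}
then $\bE[\cL;\,|R|>R_0,\,S\ge S_0]\to0$.
\end{lem}

\begin{lem}[Small overlaps]\label{lem:small}
Suppose that
\begin{equation}\label{eq:conda}
pR_0^{p-3}(R_0+72\alpha)\le(1-\alpha)/96.
\end{equation}
\begin{enumerate}
\item If $p\ge4$, then $\bE[\cL;\,|R|\le R_0]\le1+o(1)$.
\item If $p=3$, then $\bE[\cL;\,|R|\le R_0]\le\bE e^J+o(1)$. Moreover, $\bE e^{4|J|}\le C$, and $|\Sigma_\times V'|\to0$ in probability under $\Pi_*\otimes\Pi_*$.
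\end{enumerate}
\end{lem}

We first deduce the theorem, and then prove the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:quenched}]
For every $p$, conditions~\eqref{eq:condb} and~\eqref{eq:conda} hold if we choose first $R_0$ and then $\alpha$ small enough. For large $p$ they also hold with
\[
R_0=p^{-2/p},\qquad1-\alpha=(C_0+2)\frac{\log\log p}{\log p}.
\]
Indeed, the left side of~\eqref{eq:conda} is then at most $C/p$. We have $\kappa_0\sim p/(4\log p)$, while the right side of~\eqref{eq:condb} is at most $p/\log^2p$. Let $\alpha_p=\alpha$. Condition~\eqref{eq:condb} implies $\theta\ge\kappa_0>(4\theta)^\alpha$, so $\alpha<\alpha_p^*$.

By Proposition~\ref{prop:dom} and Lemma~\ref{lem:first}, each term of $X$ is at most $1/K_N$, where
\[
K_N=\frac{q_0}{3\sqrt p}\,\theta^{d/2}e^{-N^{3/4}}.
\]
Thus $\Crt\ge K_NX$, and it suffices to show that $\Pp(X\ge1/N)\to1$. In $X^2$ we bound the terms with $S<S_0$ by Lemma~\ref{lem:sep}. To the other terms we apply Lemma~\ref{lem:KR}, in which the determinants cancel. This gives
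\[
\E X^2\le2^rK_N^{-1}\,\E X+\bE[\cL;\,S\ge S_0].
\]
The first term tends to zero because $\alpha<\alpha_p^*$. If $p\ge4$, Lemmas~\ref{lem:large} and~\ref{lem:small} give $\E X^2\le1+o(1)$. Hence $X\to1$ in $L^2$, and the proof is complete in this case.

Let $p=3$. We then have $\E X^2\le\bE e^J+o(1)$, and we compare $X$ with a log-convex function of $\cG$. Write $G_\sigma=\mathcal M\cG$, where $\mathcal M$ is a linear map depending on $\sigma$. Let $h=\mathcal M^\top V$, and let $\mathcal P$ be the orthogonal projection onto the range of $\mathcal M^\top$. Then
\[
\ip h{h'}=J,\qquad|\mathcal Ph'|=|\Sigma^{-1/2}\Sigma_\times V'|\le|\Sigma_\times V'|.
\]
Given $G_\sigma=Y$, the disorder is distributed as $h+(I-\mathcal P)\cG$. Define
\[
Z(\cG)=\int e^{\ip h\cG-|h|^2/2}\dd\Pi_*.
\]
Gaussian integration gives $\E Z=1$ and $\E Z^2=\bE e^J$. Together with H\"older's inequality, it also gives
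\[
\int\E[Z\mid G_\sigma=Y]\dd\Pi_*=\bE e^{J-|\mathcal Ph'|^2/2},\qquad\int\E[Z^2\mid G_\sigma=Y]\dd\Pi_*\le\bE e^{3J}.
\]
By Lemma~\ref{lem:small}(2), the first quantity is $\bE e^J-o(1)$ and the second is bounded. Lemma~\ref{lem:KR} gives
\[
\E X=\int\Pp(\text{good}\mid G_\sigma=Y)\dd\Pi_*,\qquad\E[XZ]=\int\E[Z\mathbf 1_{\text{good}}\mid G_\sigma=Y]\dd\Pi_*.
\]
Since $\E X\to1$, the Cauchy--Schwarz inequality yields $\E[XZ]\ge\bE e^J-o(1)$. Consequently $\E(X-Z)^2\to0$.

It remains to show that $1/Z$ is tight, for which we use an argument of Talagrand~\cite[Section~2.2]{T}. Both $\E Z^2$ and $\E|\hat\nabla Z|^2=\bE[Je^J]$ are bounded. By the Paley--Zygmund and Markov inequalities, the set $\mathcal S=\{Z\ge1/2,\ |\hat\nabla Z|\le C\}$ has probability bounded away from zero when $C$ is large. Since $\log Z$ is convex,
\[
\log Z(\cG)\ge-\log2-2C\operatorname{dist}(\cG,\mathcal S).
\]
This distance is tight by Gaussian concentration. Thus $1/Z$ is tight, and $\Pp(X\ge1/N)\to1$.
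\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Under $\Pi$, the first condition in~\eqref{eq:A} fails with probability at most $2r/(\beta^2N)\le1/4$, by Lemma~\ref{lem:nu}(2). The second fails with probability at most $C2^{r/2}\sqrt n\,e^{-2\alpha N}=o(1)$, by~\eqref{eq:det2}. The third is independent of $(m,\mu)$ and holds with probability $1/2-o(1)$.

In case (A), the matrix $M$ is diagonal with $M_{jj}=\mathrm dy_j/\mathrm dm_j$, and $|y_j|$ is a nondecreasing function of $|m_j|$. Under the first condition in~\eqref{eq:A}, we have $|y_j|\le N$ and $\|tQ^{-1}\|\le N$, so $\Jac\le\prod_j(N+|M_{jj}|)$. The integral of the $j$th factor over $\{|m_j|\le1,|y_j|\le N\}$ is at most $4N$. Over $\{|m_j|<\eta,|y_j|<\eta\}$, it is at most $4N\eta$. By Lemma~\ref{lem:nu}(1), the additional condition removes mass at most $r(4N)^r\eta=o(1)$. Hence $\Pi(\cA)\ge3/8-o(1)$.

Now fix $(\sigma,\mu)\in\cA$ and condition on $G_\sigma=Y$. By Lemma~\ref{lem:conc} and~\eqref{eq:wegner}, the first two conditions in~\eqref{eq:good} fail with probabilities $O(N^{-1/12})$ and $O(N^{-1/2})$. The conditional mean of $|\cG|^2$ is at most $N^p+|Y|^2=O(N^p)$, so the third fails with probability $O(N^{-p})$. These bounds are uniform on $\cA$, and Lemma~\ref{lem:KR} gives $\E X\to1$.
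\end{proof}

The next two proofs use a Lipschitz estimate. Consider two points of $\cA$ with $R\ne0$, and let $\varsigma$ be the sign of $R$, so that $|m-\varsigma m'|\le\sqrt2\,S$. On the ball $\{q\ge q_0\}$, the odd map $m\mapsto a$ is $\sqrt Nq_0^{-3/2}$-Lipschitz. The even map $m\mapsto Q^{-1}=I+mm^\top/q$ is bounded by $q_0^{-1}$ and is $4q_0^{-2}$-Lipschitz. Since $y=Q^{-1}(v_1,\dots,v_r)^\top$ and $|v|\le3\sqrt N$, we obtain
\begin{equation}\label{eq:lip}
|a-\varsigma a'|^2+|y-\varsigma^\theta y'|^2\le C_1q_0^{-4}\big(|v-\varsigma^\theta v'|^2+NS^2\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Set $\delta_0=\eta^2$ in case (A), and $\delta_0=\eta^2/(1+\|g\|_{C^3})$ in case (B). Consider two good pairs with $\delta\coloneqq|\sigma-\sigma'|\le\delta_0$. In case (A), all $m_i$ and $m_i'$ are nonzero, and we assume in addition that $m_i$ and $m_i'$ have the same sign for every $i$. We claim that $\sigma=\sigma'$.

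The derivatives of $H$ up to order three are bounded by $N^{O(1)}$ on the unit ball. At a critical pair, $v=-\nabla H(\sigma)$ and $\mu=\ip\sigma{G_\sigma+y}$. Thus~\eqref{eq:lip} gives $|y-y'|+|\mu-\mu'|\le N^{O(1)}\delta$. We next check that
\begin{equation}\label{eq:taylor}
|y'-y-M(m'-m)|+\delta^2|Mm|\le N^{-2}\delta.
\end{equation}
In case (B), this follows from Taylor's formula. In case (A), the definition of $\cA$ shows that, for each $i$, either $m_i'/m_i$ or $y_i'/y_i=(m_i'/m_i)^{k_i-1}$ is within $N^{O(1)}\eta$ of one. Since $m_i'/m_i>0$, the same holds for $m_i'/m_i$ in both cases. As $k_i\le N$, the mean value theorem gives
\[
M_{ii}(m_i'-m_i)=(1+\varepsilon_i)(y_i'-y_i),\qquad|\varepsilon_i|\le N^{O(1)}\eta.
\]
Also $M_{ii}m_i=(k_i-1)y_i$, so $|Mm|\le N|y|$. This proves~\eqref{eq:taylor}.

Let $e$ be the projection of $\sigma'$ onto $\sigma^\perp$. Then $\sigma'-\sigma=e-\delta^2\sigma/2$ and $|e|\ge\delta/2$. Subtract the equations $G_\sigma+y=\mu\sigma$ and $G_{\sigma'}+y'=\mu'\sigma'$, and project onto $\sigma^\perp$. By~\eqref{eq:taylor} and Taylor's formula for $H$,
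\[
\nabla^2f(\sigma)e=(\mu'-\mu)e+O(N^{-2}\delta)=O(N^{-2}\delta).
\]
This contradicts the second condition in~\eqref{eq:good} unless $\delta=0$, which proves the claim.

Hence at most $2^r$ good points lie within distance $\delta_0/2$ of a given one. On $\cA$ we have $|\sigma+\sigma'|\ge2\sqrt{q_0}/N$. Since $S=|\sigma-\sigma'|\,|\sigma+\sigma'|/2$, we may take $S_0=\delta_0\sqrt{q_0}/(2N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
By~\eqref{eq:rho} and~\eqref{eq:det2}, on $\cA$ we have
\begin{equation}\label{eq:ratio}
\Pi_*(\sigma,\mu)/\rho(\sigma,\mu)\le(2\pi)^{n/2}e^{9\alpha N}\,\Pi(\sigma).
\end{equation}
The integral $\bar\rho_2=\iint\rho_2\dd\mu\dd\mu'$ is the density of $(\nabla H(\sigma),\nabla H(\sigma'))$ at $(-v,-v')$. We first bound this density.

Each gradient is a standard Gaussian vector in its tangent space. By~\eqref{eq:cov}, the two gradients split into $n$ independent pairs of coordinates. The $n-1$ pairs orthogonal to $\sigma$ and $\sigma'$ have correlation $R^\theta$, and the last pair has correlation $c_1=R^p-\theta R^{p-2}S^2$. The arithmetic-geometric mean inequality gives $\theta|R|^{\theta-1}S^2\le1-R^{2\theta}$. Since $R^p$ and $R^{p-2}$ have the same sign, $|c_1|\le\max\{|R|^p,1-R^{2\theta}\}$. For $|R|>R_0$, it follows that $1-c_1^2\ge R_0^{2\theta}S^2$. Also $1-R^{2\theta}\ge\kappa_0S^2$. The covariance determinant is therefore at least $R_0^{2\theta}\kappa_0^{n-1}S^{2n}$.

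For a fixed unit vector $w\in\R^N$, the derivative of $\ip w{\nabla H(\sigma)}$ in a unit tangent direction $e$ is
\[
\ip w{\nabla^2H(\sigma)e}-\ip w\sigma\ip e{\nabla H(\sigma)}.
\]
Its variance is at most $2\theta+p\le3p$. The geodesic from $\sigma$ to $\varsigma\sigma'$ has length at most $\pi S/2$, and $\nabla H(\varsigma\sigma')=\varsigma^\theta\nabla H(\sigma')$. Hence $\ip w{\nabla H(\sigma)-\varsigma^\theta\nabla H(\sigma')}$ has variance at most $8pS^2$. We take $w$ parallel to $v-\varsigma^\theta v'$ and use the inequality $x^\top\mathcal C^{-1}x\ge\ip\ell x^2/(\ell^\top\mathcal C\ell)$, valid for every positive definite $\mathcal C$. This yields
\begin{equation}\label{eq:rho2}
\bar\rho_2\le O(1)\,(2\pi)^{-n}\kappa_0^{-n/2}S^{-n}\exp\Big\{-\frac{|v-\varsigma^\theta v'|^2}{16pS^2}\Big\}.
\end{equation}

Now fix $\sigma$, the sign $\varsigma$, and a shell $S_1/(1+1/N)<S\le S_1$. Put $\tau=\alpha q_0^4/(8C_1pS_1^2)$. On this shell $S^{-n}\le3S_1^{-n}$, and by~\eqref{eq:lip} the exponential in~\eqref{eq:rho2} is at most
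\[
e^{\alpha N}\exp\big\{-\tfrac\tau2|(a',y')-(\varsigma a,\varsigma^\theta y)|^2\big\}.
\]
By Lemma~\ref{lem:nu}(3), the integral of this function of $m'$ against $\nu$ is at most $e^{\alpha N}2^r\tau^{-r/2}$.

Projecting $\sigma'-R\sigma$ onto the last $d$ coordinates shows that $1-\ip\omega{\omega'}^2\le S_1^2/q_0$ on the shell. Under $\Pi$, the left side is independent of $m'$ and has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$, so the event has probability at most $(S_1/\sqrt{q_0})^{d-1}$.

Since $n=(d-1)+r$, the powers of $S_1$ cancel. Using~\eqref{eq:ratio} at both points, we find that each shell contributes at most
\[
O(1)\,\kappa_0^{-N/2}\,e^{19\alpha N}q_0^{-N/2}\Big(\frac{32C_1p}{\alpha q_0^4}\Big)^{\alpha N/2}
\le O(1)\bigg[\frac{p^\alpha}{\kappa_0}\Big(\frac2{\alpha(1-\alpha)}\Big)^{C_0\alpha}\bigg]^{N/2}
\]
for an absolute constant $C_0$. Here we used $\log(1/q_0)\le C\alpha\log\frac2{\alpha(1-\alpha)}$. Under~\eqref{eq:condb} this bound is exponentially small, and the range $S_0\le S\le1$ is covered by $e^{o(N)}$ shells.
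\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Put $c=(1-\alpha)/24$ and
\[
U=NR^2+\beta^{-2}\big(\ip y{m'}^2+\ip{y'}m^2\big).
\]
We have $R=\ip m{m'}+\sqrt{qq'}\ip\omega{\omega'}$ and $m=a/t$ with $t^2\ge d\ge(1-\alpha)N$. Hence $(1-\alpha)U\le2X_1^2+2X_2^2+X_3^2+X_4^2$, where
\[
X_1=\ip m{a'},\qquad X_2=\sqrt d\,\ip\omega{\omega'},\qquad X_3=\frac{\ip y{a'}}{\beta\sqrt N},\qquad X_4=\frac{\ip{y'}a}{\beta\sqrt N}.
\]
Fix the unprimed point in $\cA$ and draw the primed one from $\Pi$. By Lemma~\ref{lem:nu}(2) and the corresponding bound for the uniform measure on the sphere, the Laplace transforms of $X_1,X_2,X_3$ are bounded by that of a standard Gaussian variable. The same holds for $X_4$ with the roles exchanged. Since $\Pi_*\le3\Pi$, we get $\bE e^{X_i^2/4}\le3\sqrt2$, and convexity gives
\begin{equation}\label{eq:U}
\bE e^{cU}\le3\sqrt2.
\end{equation}
In particular, $U$ is tight and $R\to0$ in probability.

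We have $V=\mu_1\sigma-y$ with $\mu_1=(\mu+\theta s)/p$. On $\cA$, this gives $|\mu_1|\le2\beta\sqrt N$ and $|V|\le3\beta\sqrt N$. Both $\ip V{\sigma'}^2$ and $\ip{V'}\sigma^2$ are at most $8\beta^2U$. By~\eqref{eq:cov},
\begin{equation}\label{eq:J}
|J|=\big|R^\theta\ip V{V'}+\theta R^{\theta-1}\ip V{\sigma'}\ip{V'}\sigma\big|\le72p\alpha|R|^{p-3}U.
\end{equation}

Suppose that $|R|\le R_0$, and let $T=\Sigma^{-1/2}\Sigma_\times(\Sigma')^{-1/2}$. By~\eqref{eq:conda}, $\|T\|\le pR_0^{p-2}\le c/4$. The covariance of $(\Sigma^{-1/2}G_\sigma,(\Sigma')^{-1/2}G_{\sigma'})$ is $I+\mathcal T$, where $\mathcal T$ has zero diagonal blocks and off-diagonal blocks $T$ and $T^\top$. Since $(I+\mathcal T)^{-1}\succeq I-\mathcal T$, we obtain $\cL\le e^{J+\Delta}$, where
\[
\Delta=-\tfrac12\log\det(I-T^\top T)\le\|T\|_{\mathrm F}^2\le\|\Sigma_\times\|_{\mathrm F}^2\le2R^{2p-4}(U+p^2).
\]
On $\{|R|\le R_0\}$, condition~\eqref{eq:conda} gives $|J|\le cU/4$ and $0\le\Delta\le cU/4+1$. By~\eqref{eq:U}, the variable $e^{J+\Delta}\mathbf 1_{\{|R|\le R_0\}}$ is bounded in $L^2$, and $\Delta\mathbf 1_{\{|R|\le R_0\}}\to0$ in probability. Therefore
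\[
\bE[\cL;\,|R|\le R_0]\le\bE[e^J;\,|R|\le R_0]+o(1).
\]
If $p\ge4$, then $J\to0$ in probability by~\eqref{eq:J}, and (1) follows. If $p=3$, then~\eqref{eq:J} gives $|J|\le cU/4$ for all values of $R$, and~\eqref{eq:cov} gives $|\Sigma_\times V'|^2\le CR^2U$. This proves (2).
\end{proof}

\section{Analysis of strong spikes}\label{sec:examples}

In this section we prove Theorem~\ref{thm:examples}. We begin with a deterministic count. Let $u_1,\dots,u_r$ be linearly independent unit vectors, with $r<N$. Put $\ell_i=\ip{u_i}\sigma$ and $\Sph_0=\{\sigma\in\Sph^{N-1}:\ell=0\}$, and let
\[
g_0(\sigma)=\frac1k\sum_{i=1}^rw_i\ell_i^k,\qquad w_i>0,\quad k\ge2.
\]
If $\Sph_0$ consists of two points, we regard both as nondegenerate critical points of any function on $\Sph_0$.

\begin{lem}\label{lem:strong}
Suppose that $g_0$ has exactly $\mathcal N<\infty$ critical points outside $\Sph_0$, all nondegenerate. Let $h$ be a smooth function on $\Sph^{N-1}$ whose restriction to $\Sph_0$ is Morse. At each critical point $\omega$ of this restriction, write $\nabla h(\omega)=-\sum_i\xi_i(\omega)u_i$, and assume that all $\xi_i(\omega)$ are nonzero.

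Then $h+\lambda g_0$ is Morse for all large $\lambda$. Its critical points consist of one point near each of the $\mathcal N$ points above, and one cluster for each $\omega$. For even $k$, the cluster has one point. For odd $k$, it has $2^r$ points if all $\xi_i(\omega)>0$, and it is empty otherwise. As $\lambda\to\infty$, each of these points converges to the point to which it is attached.
\end{lem}

\begin{proof}
As $\lambda\to\infty$, the critical points of $g_0+h/\lambda$ can accumulate only on the critical set of $g_0$. By the implicit function theorem, exactly one lies near each of the $\mathcal N$ points, and it is nondegenerate.

Near $\Sph_0$ we use coordinates $(\ell,\omega)$, where $\omega$ is the nearest point of $\Sph_0$. The critical point equations are $\partial_\omega h=0$ and $\lambda w_i\ell_i^{k-1}=-\partial_{\ell_i}h$. They imply that $\tilde\ell=\lambda^{1/(k-1)}\ell$ stays bounded. In the variables $(\tilde\ell,\omega)$, they converge in $C^1$ on compact sets to
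\[
\partial_\omega h(0,\omega)=0,\qquad w_i\tilde\ell_i^{\,k-1}=-\partial_{\ell_i}h(0,\omega).
\]
At a solution of the first equation, the right side of the second is $\xi_i(\omega)\ne0$. The limiting system is triangular, its solutions are nondegenerate, and their number is as stated. The implicit function theorem completes the proof.
\end{proof}

We apply the lemma with $h=H$. The restriction of $H$ to $\Sph_0$ is a pure $p$-spin model in dimension $d$. In an orthonormal basis adapted to $\Sph_0$, the normal derivatives of $H$ along $\Sph_0$ involve other entries of $\cG$, so they are independent of this restriction. At each point, they form a standard Gaussian vector in the span of the $u_i$. Given the restriction, $\xi(\omega)$ is thus a centered Gaussian vector with covariance $\Gamma^{-1}$, where $\Gamma$ is the Gram matrix of the $u_i$. In particular, the hypotheses on $h$ hold almost surely.

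B\'ezout's theorem, applied to the Lagrange equations, bounds the number of nondegenerate critical points by $2\max\{p,k\}^N$. By dominated convergence, the function $H+\lambda g_0$ satisfies
\begin{equation}\label{eq:limit}
\lim_{\lambda\to\infty}\E[\Crt]=\mathcal N+
\begin{cases}
\cE_d&\text{if $k$ is even},\\
2^r\,\Pp(\xi_1,\dots,\xi_r>0)\,\cE_d&\text{if $k$ is odd}.
\end{cases}
\end{equation}
To compute $\mathcal N$, note that a critical point of $g_0$ outside $\Sph_0$ satisfies
\begin{equation}\label{eq:eig}
\sum_iw_i\ell_i^{k-1}u_i=\mu\sigma.
\end{equation}
The left side is nonzero, so $\mu\ne0$ and $\sigma$ lies in the span of the $u_i$.

\begin{proof}[Proof of Theorem~\ref{thm:examples}\textup{(1)}]
For $k=2$ and $w_i=i$, the solutions of~\eqref{eq:eig} are $\pm u_i$. The Hessian there has eigenvalues $-i$ and $j-i$ for $j\ne i$. Thus $\mathcal N=2r$.

For $k=3$ and $w_i=1$, the solutions are $\pm|\mathcal I|^{-1/2}\sum_{i\in\mathcal I}u_i$, where $\mathcal I$ is a nonempty set of indices. The Hessian has eigenvalues in $\{\pm\mu\}$, so $\mathcal N=2(2^r-1)$. Since $\Gamma=I$, the probability in~\eqref{eq:limit} equals $2^{-r}$.
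\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}\textup{(2)}]
We add the spikes one at a time. Let
\[
\Sph_j=\{\sigma\in\Sph^{N-1}:m_{j+1}=\dots=m_r=0\},\qquad f^{(j)}=H+\sum_{i\le j}\lambda_im_i^3.
\]
Call the critical points of $H|_{\Sph_0}$ the \emph{seeds of level $0$}, and call $\pm u_l$ the \emph{seeds of level $l$}. Almost surely, $\partial_iH(\omega)\ne0$ for every seed $\omega$ of level $l$ and all $l<i\le r$. We say that this seed \emph{survives to step $j\ge l$} if $\partial_iH(\omega)<0$ for all $l<i\le j$.

We choose $\lambda_1,\dots,\lambda_r$ successively, so that the following holds with probability at least $1-j/N^2$. The restriction of $f^{(j)}$ to $\Sph_j$ is Morse. Its critical points consist of one cluster of $2^{j-l}$ points for each seed of level $l\le j$ that survives to step $j$. At every point of the cluster, the derivatives $\partial_iH$ with $j<i\le r$ have the same nonzero signs as at the seed.

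This is clear for $j=0$. Suppose that it holds at step $j-1$. Apply Lemma~\ref{lem:strong} on the sphere $\Sph_j$, with $h=f^{(j-1)}$ and the single cubic spike $u_j$. The normal derivative of $h$ along $\Sph_{j-1}$ is $\partial_jH$. For all $\lambda_j$ above a finite random threshold, each cluster therefore doubles if $\partial_jH<0$ at its seed, and disappears otherwise. Two new critical points appear near $\pm u_j$, and the remaining signs are preserved by continuity. We choose a deterministic $\lambda_j$ for which the additional failure probability is at most $N^{-2}$. This completes the induction.

A seed of level $l\ge1$ survives to step $r$ with probability $2^{-(r-l)}$. The expected number of seeds of level $0$ that survive to step $r$ is $2^{-r}\cE_d$. This tends to zero, by~\eqref{eq:ABC} and the assumption $\alpha>\alpha_p^*$. Fix an integer $j\ge0$. The seeds of level $l>r-j$ contribute at most $2(2^j-1)$ critical points. Hence
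\[
\Pp(\Crt>2^{j+1})\le\frac1N+2^{-r}\cE_d+2\sum_{i\ge j}2^{-i}=2^{2-j}+o(1).
\]
The claim follows by choosing $j$ with $2^{j+1}\le t<2^{j+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}\textup{(3)}]
Let $N$ be large, so that $2\le r<N$. Take $k=3$ and $w_i=1$, and put $\kappa=r^{-1/2}$. The scalar product of~\eqref{eq:eig} with $u_i$ gives $(1-\kappa)\ell_i^2+\kappa|\ell|^2=\mu\ell_i$. Eliminating $\mu$ between two of these equations, we get
\[
(\ell_i-\ell_j)\big(\kappa|\ell|^2-(1-\kappa)\ell_i\ell_j\big)=0.
\]
Choose $j$ with $|\ell_j|$ minimal. For $i\ne j$,
\[
\kappa|\ell|^2\ge\kappa\big(\ell_i^2+(r-1)\ell_j^2\big)\ge2\kappa\sqrt{r-1}\,|\ell_i\ell_j|\ge|\ell_i\ell_j|.
\]
The second factor is therefore at least $\kappa^2|\ell|^2>0$, and all $\ell_i$ are equal. Thus $\sigma$ is one of the two unit vectors parallel to $\sum_iu_i$, and $\mu=\ell_1(1-\kappa+\kappa r)$. The Hessian of $g_0$ at these points has eigenvalues $-\mu$ and $\ell_1(1-\kappa-\kappa r)$, both nonzero. Hence $\mathcal N=2$.

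We have $\det\Gamma\le1$ and
\[
\xi^\top\Gamma\xi\ge\kappa\Big(\sum_i\xi_i\Big)^2\ge2\sqrt{\kappa r}\sum_i\xi_i-r.
\]
Integrating the Gaussian density over the positive orthant gives
\[
2^r\,\Pp(\xi_1,\dots,\xi_r>0)\le2^r(2\pi)^{-r/2}e^{r/2}(\kappa r)^{-r/2}\le(4/r)^{r/4}=\theta^{-3N/4+o(N)}.
\]
By~\eqref{eq:ABC}, the limit in~\eqref{eq:limit} is $2+o(1)$ as $N\to\infty$. We choose $\lambda_N$ so that $\E[\Crt]$ is within $1/N$ of this limit. Since $\Crt\ge2$ always, it follows that $\Pp(\Crt=2)\to1$.
\end{proof}

\appendix

\section{Auxiliary result for Section~\ref{sec:background}}\label{app}

The following lemma is a Euclidean variant of the partition used in the proof of~\cite[Theorem~4.1]{AK}, which builds on~\cite{Gr}. The topological step is the one given there.

\begin{lem}\label{lem:partition}
Let $\Phi\colon\R^{2r}\to\R^r$ be continuous and odd, let $\mathcal B$ be a closed centered ball, and let $\delta>0$. Up to a null set, $\mathcal B$ can be partitioned into finitely many convex bodies $K$ with the following two properties. The barycenter $z_K$ of the standard Gaussian measure restricted to $K$ satisfies $\Phi(z_K)=0$. The body $K$ lies within distance $\delta$ of an affine $r$-plane through $z_K$.
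\end{lem}

\begin{proof}
Let $E_1,\dots,E_j$ be a list in which every $(r+1)$-dimensional coordinate subspace of $\R^{2r}$ appears $b$ times, where $b$ will be large. A \emph{configuration} consists of a unit vector $e_*\in E_1$, and a unit vector $e_\epsilon\in E_i$ for each word $\epsilon\in\{\pm\}^{i-1}$, $1\le i\le j$. The configurations form a product of $2^j$ spheres of dimension $r$.

Given a configuration, let $K_\emptyset=\{z\in\mathcal B:\ip z{e_*}\ge0\}$. For $\epsilon$ of length $i-1$, cut $K_\epsilon$ by the unique hyperplane orthogonal to $e_\epsilon$ that bisects the volume of the projection of $K_\epsilon$ onto $E_i$. Let $K_{\epsilon\pm}$ be the piece towards which $\pm e_\epsilon$ points. All pieces have nonempty interior and depend continuously on the configuration. The bodies $\pm K_\epsilon$ with $\epsilon\in\{\pm\}^j$ partition $\mathcal B$.

\emph{Flatness.} Every $(r+1)$-dimensional coordinate projection of a final piece $K$ has at most $2^{-b}$ times the volume of the corresponding projection of $\mathcal B$. By the Cauchy--Binet formula, for large $b$ every $(r+1)$-simplex in $K$ has volume less than $\delta^{r+1}/(r+1)!$. Suppose that $K$ were not within distance $\delta$ of any affine $r$-plane through $z_K$. Starting from $z_K$, we could then choose $r+1$ further points of $K$, each at distance more than $\delta$ from the affine hull of the previous ones. They would span a simplex of larger volume, a contradiction.

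\emph{Barycenters.} Since $\Phi$ is odd, it suffices to find a zero of the continuous map
\[
\Psi=\big(\Phi(z_{K_\epsilon})\big)_{\epsilon\in\{\pm\}^j}
\]
from configurations to $(\R^r)^{2^j}$. Label the vertex $\epsilon\pm$ of the binary tree of depth $j$ by $\pm e_\epsilon$. The automorphisms of the tree act on configurations by permuting the labels, and they permute the components of $\Psi$ accordingly. Negating all vectors, including $e_*$, replaces each $K_\epsilon$ by $-K_\epsilon$ and $\Psi$ by $-\Psi$. These operations generate a group of order $2^{2^j}$. It acts freely, because negation changes $e_*$, and a nontrivial automorphism exchanges two sibling vertices, whose labels are opposite. Thus $\Psi$ defines a section of a vector bundle of rank $r2^j$ over the quotient, which is a closed manifold of the same dimension.

Choose linear surjections $P_i\colon E_i\to\R^r$. The map
\[
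\Psi^0_\epsilon=P_1e_*+\sum_{i=1}^j\epsilon_iP_ie_{\epsilon_1\dots\epsilon_{i-1}},\qquad\epsilon\in\{\pm\}^j,
\]
has the same equivariance. It is an expansion in the Haar basis, so it vanishes exactly when $P_1e_*$ and all the $P_ie_\epsilon$ vanish. There are $2^{2^j}$ such configurations. They are nondegenerate zeros and form a single orbit. The bundle therefore has a section with exactly one zero, which is transversal. The parity of the number of zeros is the same for all transversal sections, so no continuous section is nowhere zero. Hence $\Psi$ has a zero.
\end{proof}

\end{document}
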